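# How Balanced Is the Final Model? Tight Limits of Optimality-Gap Balancing on Strongly Convex Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimality-gap balancing chooses each shared update to maximize a surrogate of the worst task's normalized improvement rate. We ask what this guarantees for the final model. We consider $K$ strongly convex losses on $\mathbb R^m$, each with condition number at most $\kappa$, trained with full gradients in the small-step limit until Pareto stationarity. Suppose some model closes a fraction $\tau$ of every task's optimality gap. Then the unregularized method closes at least $\tau^{3/2}/(3\kappa)$ of every gap. This order is tight for small $\tau$ when $K\ge4$, $m\ge3$ and $\kappa\ge2$, and the approximation ratio is unbounded already on three isotropic quadratics. Normalizing each gradient by the length of its projection onto the non-conflicting cone reduces the ratio to $\min\{K-1,m\}(1+\sqrt\kappa)$. For $\kappa>1$, this constant is exactly optimal among continuous, memoryless, non-conflicting gradient-weighting rules. No locally Lipschitz weighting rule improves on it either, even if conflicts are allowed.

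## 1 Introduction

Gradient-oriented multi-task learning (MTL) combines the task gradients into one shared update. The combination is usually justified by a one-step fairness criterion, while the convergence theorem asserts Pareto stationarity [2, 8, 12]. A Pareto-stationary model, however, can leave one task almost unimproved.

Liu et al. [11] supply a measure that makes this concern quantitative. Their normalized improvement rate divides a task's loss decrease by the decrease it could obtain alone. They maximize the smallest rate under an isotropic quadratic surrogate, which leads to the minimum-norm convex combination of the unit gradients. The same rate can be applied to the whole training run, with each task's optimum as its benchmark. Let $\tau^*$ be the best worst-task rate of any model, and let $\tau_\infty$ be the worst-task rate at the end of training.

In this paper, we determine how small $\tau_\infty$ can be, and how much a different rule can gain. Throughout, the losses are strongly convex with per-task condition number at most $\kappa$, and a rule sees only the current full gradients. Write $n=\min\{K-1,m\}$. In the small-step limit we prove three results.

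*i)* The unregularized rule of [11] satisfies $\tau_\infty\ge(\tau^*)^{3/2}/(3\kappa)$. Both exponents are tight with four tasks in three dimensions.

*ii)* Changing the benchmark to the best step *that harms no other task* keeps this bound and adds $\tau_\infty\ge\tau^*/(n(1+\sqrt\kappa))$.

*iii)* No locally Lipschitz rule has a ratio below $n(1+\sqrt\kappa)$, and for $\kappa>1$ no continuous non-conflicting rule does. For $n,\kappa\ge2$ and small $\tau^*$, no symmetric rule improves the maximum of the two bounds by more than an absolute factor.

## 2 Related Work

**Multi-Task Learning.** Minimum-norm common descent directions are classical [2, 5], and Katrutsa et al. [10] apply them to unit gradients. Nash-MTL [12] solves a bargaining problem at each step. UPGrad [14] averages the projections of the gradients onto the non-conflicting cone. We use the same projections, but only their lengths, as normalizers. Hu et al. [8] give convergence rates for general non-conflicting rules. Their results, like the convergence result of [11], do not bound each task's share of the total improvement.

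**Bargaining.** Maximizing the smallest normalized gain is the criterion of Kalai and Smorodinsky [9], and Han et al. [7] study maximin relative improvement in fair learning. Restricting each party's benchmark to outcomes acceptable to the others is standard in that theory. Our rule applies this idea to the linearized step. Negotiation along jointly improving directions is studied in [3, 4], and gradual bargaining in [13]. The closest impossibility result we know is due to Gupta et al. [6, Proposition 1], who show that gradient directions do not suffice to find the Kalai–Smorodinsky solution exactly. We determine the best approximation ratio for memoryless rules, which may also use gradient magnitudes. One of our potentials is a weighted form of the merit function in [15].

## 3 Method

### 3.1 Problem Setup

**Instances.** A function is *$\kappa$-conditioned* if, for some $\mu>0$, it is $\mu$-strongly convex with $\kappa\mu$-Lipschitz gradient. Nonzero nonnegative combinations of such functions are again $\kappa$-conditioned.

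Write $g_i=\nabla l_i(\theta)$, and call $\theta$ *stationary* if $0\in\operatorname{conv}\{g_i\}$. An *instance* consists of $K\ge2$ $\kappa$-conditioned losses $l_i$ on $\mathbb R^m$ and a nonstationary start $\theta_0$. The moduli $\mu_i$ are unknown and unrelated. Define

$$S(\theta)=\{y: l_i(y)\le l_i(\theta)\text{ for all }i\}.$$

This set is compact and convex. A stationary $\theta$ uniquely minimizes a convex combination of the losses, so there $S(\theta)=\{\theta\}$.

**Rules.** A *rule* is a continuous map that sends each tuple with $0\notin\operatorname{conv}\{g_i\}$ to a unit vector $u=\sum_iw_ig_i$ with $w_i\ge0$. It is *non-conflicting* if $g_i^\top u\ge0$ always holds. It is *symmetric* if it is invariant under relabeling the tasks and commutes with orthogonal maps.

A *trajectory* is a maximal solution $\theta(t)$, $0\le t<t_*$, of $\dot\theta=-u$ within the nonstationary set, starting at $\theta_0$. Unit length only fixes the time parametrization.

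The *optimality-gap (OG) rule* [11] points along $\sum_i\lambda_i\hat g_i$. Here $\hat g_i=g_i/\|g_i\|$, and $\lambda$ minimizes $\|\sum_i\lambda_i\hat g_i\|^2+\rho\|\lambda\|^2$ on the simplex. We take $\rho=0$ unless stated otherwise.

### 3.2 Final Improvement Rate

Let $\Delta_i=l_i(\theta_0)-\min l_i$, and set

$$R_i(\theta)=\frac{l_i(\theta_0)-l_i(\theta)}{\Delta_i},\qquad \tau^*=\max_\theta\min_iR_i(\theta),\qquad \tau_\infty=\liminf_{t\to t_*}\min_iR_i(\theta(t)).$$

Thus $\tau^*$ is the value of the max-min problem of [11, Eq. (13)] at $\theta_0$ when every update is admissible.

For fixed $K,m,\kappa$, the *guarantee* $W(\tau)$ of a rule is the infimum of $\tau_\infty$ over all instances with $\tau^*\ge\tau$ and all their trajectories. Its *ratio* is the least $c$ such that $\tau_\infty\ge\tau^*/c$ always holds, and is infinite if there is no such $c$.

**Theorem 1.** *Every trajectory of the OG rule converges to a Pareto optimum, and*

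$$\tau_\infty\ \ge\ \frac{2(\tau^*)^{3/2}}{3(\kappa+\sqrt\kappa)}\ \ge\ \frac{(\tau^*)^{3/2}}{3\kappa}.$$

### 3.3 Cone-Normalized Balancing

When two tasks nearly oppose each other, both can receive only a small rate. The OG rule may then hold a third task to the same rate, although serving it well would cost the first two very little. To distinguish these situations, define

$$\mathcal C=\{v:g_j^\top v\ge0\text{ for all }j\},\qquad p_i=\operatorname{proj}_{\mathcal C}(g_i),\qquad b_i=\|p_i\|.$$

The number $b_i$ is the best first-order decrease of task $i$ over non-conflicting unit steps.

> **Algorithm 1** Cone-normalized (CN) balancing
>
> **Require:** gradients with $0\notin\operatorname{conv}\{g_i\}$
> 1. For each $i$, compute $b_i\leftarrow\min_{\alpha\ge0}\|g_i+\sum_{j\ne i}\alpha_jg_j\|$.
> 2. Let $d$ be the minimum-norm point of $\operatorname{conv}\{g_i/b_i\}$.
> 3. **return** $u=d/\|d\|$.

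This is the unregularized method of [11] with $\beta_i=b_i/2$ in place of $\|g_i\|/2$. Step 1 needs only the Gram matrix. The rule is symmetric, non-conflicting, and invariant to positive rescaling of each loss. For two tasks, reflection symmetry gives $b_1/\|g_1\|=b_2/\|g_2\|$, so it coincides with the OG rule.

Let

$$M_i(\theta)=\max_{y\in S(\theta)}\,[l_i(\theta)-l_i(y)]$$

be the most that task $i$ can gain without harming another task.

**Theorem 2.** *Every trajectory of the CN rule converges to a Pareto optimum $\theta_\infty$ with*

$$l_i(\theta_0)-l_i(\theta_\infty)\ge\frac{M_i(\theta_0)}{n(1+\sqrt\kappa)}\quad\text{for every }i.$$

*Moreover,*

$$W(\tau)\ge\max\left\{\frac{\tau}{n(1+\sqrt\kappa)},\ \frac{\tau^{3/2}}{3\kappa}\right\}.\tag{1}$$

The first bound survives finite steps, up to a constant.

**Proposition 3.** *Let $\bar n=\min\{K,m\}$. Iterate $\theta_{t+1}=\theta_t-\eta_tu_t$ with the CN rule, staying put at stationary points. Let $\eta_t$ be the largest element of $2^{\mathbb Z}$ for which every loss $l_j$ decreases by at least $\eta_tg_j^\top u_t/2$. Then, for every $i$ and $t$,*

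$$l_i(\theta_0)-l_i(\theta_t)\ge\frac{1-\left(1-\frac1{8\bar n^2\kappa}\right)^t}{8\bar n(1+\sqrt\kappa)}\,M_i(\theta_0).$$

## 4 Lower Bounds

Below, $C$ denotes an absolute constant.

### 4.1 Limits of the Optimality-Gap Rule

**Theorem 4.** *If $K\ge4$, $m\ge3$, $\kappa\ge2$ and $0<\tau\le10^{-7}$, the OG rule has $W(\tau)\le C\tau^{3/2}/\kappa$.*

The exponent $3/2$ does not come from anisotropy, and Gram regularization does not repair it.

**Proposition 5.** *The following hold for quadratic losses whose Hessians all equal $I$.*

*(a) For $K,m\ge3$, there are instances with arbitrarily small $\tau^*$ on which the OG rule has a trajectory with $\tau_\infty\le4(\tau^*)^{3/2}$. Hence its ratio is infinite.*

*(b) For $K\ge3$ and $m\ge2$, there is an instance with $\tau^*=1/2$ on which the OG rule has $\tau_\infty=-1$ for every $\rho>0$.*

### 4.2 Limits of Other Rules

**Theorem 6.** *A rule has ratio at least $n(1+\sqrt\kappa)$ if either (a) it is non-conflicting and $\kappa>1$, or (b) it is locally Lipschitz.*

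For $\kappa>1$, the CN rule therefore has ratio exactly $n(1+\sqrt\kappa)$. For two tasks, the OG rule already attains this value.

**Theorem 7.** *If $n\ge2$, $\kappa\ge2$ and $0<\tau\le10^{-7}$, every symmetric rule has*

$$W(\tau)\le C\max\left\{\frac{\tau}{n\sqrt\kappa},\ \frac{\tau^{3/2}}{\kappa}\right\}.$$

Table 1 compares the results. In its range, the best symmetric rule improves the OG guarantee by a factor of order $\max\{1,\sqrt{\kappa/\tau}/n\}$.

Table 1: Worst-case balance for $K\ge4$, $m\ge3$ and $\kappa\ge2$.

| Rule | Order of $W(\tau)$ for $\tau\le10^{-7}$ | Ratio |
|---|---|---|
| OG [11] | $\tau^{3/2}/\kappa$ | $\infty$ |
| CN | $\max\{\tau/(n\sqrt\kappa),\ \tau^{3/2}/\kappa\}$ | $n(1+\sqrt\kappa)$ |
| Best symmetric non-conflicting rule | same as CN | same as CN |

## 5 Conclusion

On strongly convex tasks, balancing isolated optimality gaps at each step loses a factor of order $\kappa/\sqrt{\tau^*}$ in the worst case. Benchmarking each task against non-conflicting steps caps this loss at $\min\{K-1,m\}(1+\sqrt\kappa)$. No rule in the classes of Theorem 6 has a lower cap.

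**Limitations and Future Directions.** The results assume strong convexity and full gradients, and the CN rule has not been tested empirically. The lower bounds concern memoryless rules stopped at Pareto stationarity. They use tasks of very different curvature, so methods that estimate curvature or know the single-task optima may avoid them. The threshold $10^{-7}$ has not been optimized.

# Appendix

- Section A collects the common tools.
- Sections B, C and D prove Theorem 1, Theorem 2 and Proposition 3.
- Section E proves Theorems 4 and 7.
- Sections F and G prove Proposition 5 and Theorem 6.

We write $k=\sqrt\kappa$ throughout.

## A Preliminaries

**Lemma 8.** *Let $F$ be $\kappa$-conditioned with minimizer $y$. If $q^\top(\theta-y)\ge F(\theta)-F(y)$, then $\|\nabla F(\theta)-q\|\le k\|q\|$. In particular, $\|\nabla F(\theta)\|\le(1+k)\|q\|$.*

*Proof.* The function $G(x)=F(x)-q^\top x$ has the same modulus $\mu$ as $F$, and $G(\theta)\le G(y)$. Hence

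$$\frac{\|\nabla G(\theta)\|^2}{2\kappa\mu}\le G(\theta)-\min G\le G(y)-\min G\le\frac{\|q\|^2}{2\mu}.\qquad\square$$

**Projections.** Fix a nonstationary tuple. The KKT conditions for the projection onto $\mathcal C$ give

$$p_i=g_i+\sum_j\alpha_jg_j,\qquad\alpha_j\ge0,\qquad\alpha_j\,g_j^\top p_i=0.\tag{2}$$

Thus $g_i^\top p_i=b_i^2$, and $g_i^\top v\le p_i^\top v$ for $v\in\mathcal C$. Some $v\in\mathcal C$ has $g_i^\top v>0$, so $b_i>0$ and $\alpha_i=0$. Pairing with the unit vector $p_i/b_i\in\mathcal C$ gives

$$\Big\|\sum_jc_jg_j\Big\|\ge c_ib_i\qquad\text{for all }c\ge0\text{ and all }i.\tag{3}$$

Equations (2) and (3) justify Step 1 of Algorithm 1. Its minimizers are locally bounded because $0\notin\operatorname{conv}\{g_j\}$. Hence $b_i$ and the CN rule are continuous.

If $y\in S(\theta)$, convexity gives $\theta-y\in\mathcal C$, and therefore

$$p_i^\top(\theta-y)\ge g_i^\top(\theta-y)\ge l_i(\theta)-l_i(y)+\tfrac{\mu_i}2\|\theta-y\|^2.\tag{4}$$

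**Margins.** Let

$$\sigma=\max_{\|v\|=1}\min_j\hat g_j^\top v,\qquad\tilde\sigma=\max_{\|v\|=1}\min_j\frac{g_j^\top v}{b_j}.$$

These are the norms of the two minimum-norm points. The OG and CN directions attain the respective maxima, and every task with positive weight attains the inner minimum. Since $b_j\le\|g_j\|$, we have $\tilde\sigma\ge\sigma$. Both rules therefore satisfy

$$g_i^\top u\ge\sigma b_i>0.\tag{5}$$

Write the CN point as $d=\sum_j\lambda_jg_j/b_j$. By (3), $\tilde\sigma\ge\max_j\lambda_j$. The points with positive weight lie in a hyperplane, so Carathéodory's theorem gives a representation with at most $m$ of them. Hence

$$\tilde\sigma\ge1/\min\{K,m\}.\tag{6}$$

**Convergence.** By (5), a trajectory of either rule decreases every loss and stays in $S(\theta_0)$. Suppose its closure contained no stationary point. Then it would run forever with $g_1^\top u$ bounded away from zero, which is impossible. So it has a stationary accumulation point $\theta_\infty$. The nested compact sets $S(\theta(t))$ intersect in $S(\theta_\infty)=\{\theta_\infty\}$, and hence $\theta(t)\to\theta_\infty$.

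We also use the standard fact that a continuous function $f$ is nondecreasing if its Dini derivative $D_-f(t)=\liminf_{h\downarrow0}[f(t)-f(t-h)]/h$ is everywhere nonnegative.

**Prescribing Gradients.** Wells's extension theorem [16, 1] concerns values $f(x)$ and vectors $e(x)$ given on a subset of $\mathbb R^m$. Suppose that every pair of its points satisfies

$$f(x)-f(y)-\tfrac12(e(x)+e(y))^\top(x-y)\le\tfrac L4\|x-y\|^2-\tfrac1{4L}\|e(x)-e(y)\|^2.$$

Then some function on $\mathbb R^m$ with $L$-Lipschitz gradient has these values and gradients.

**Lemma 9.** *Let $\Gamma:[0,\ell]\to\mathbb R^m$ satisfy $\frac12|t-t'|\le\|\Gamma(t)-\Gamma(t')\|\le2|t-t'|$, and let $e:[0,\ell]\to\mathbb R^m$ be $\delta$-Lipschitz with $\delta>0$. Then some $\chi$ with $17\delta$-Lipschitz gradient has $\chi(\Gamma(0))=0$ and $\nabla\chi(\Gamma(t))=e(t)$.*

*Proof.* Assign the value $\int_0^te^\top\Gamma'$ to $\Gamma(t)$. For two points at distance $D$, the left side of Wells's inequality is at most $\delta|t-t'|^2\le4\delta D^2$. The two gradients differ by at most $2\delta D$. With $L=17\delta$, the right side is at least $(\frac{17}4-\frac1{17})\delta D^2$. □

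**Padding.** Repeating a task does not change $\tau^*$. Neither does adding coordinates $z$ and terms $\frac{\mu_i}2\|z\|^2$. In the latter case, all gradients at points with $z=0$ lie in that subspace. We use both operations to reach the required $K$ and $m$.

## B Proof of Theorem 1

The proof uses only (5), so it also applies to the CN rule. For $\lambda$ in the simplex, let $F_\lambda=\sum_j\lambda_jl_j/\Delta_j$. By convex duality,

$$\Phi(\theta):=\max_y\min_j\frac{l_j(\theta)-l_j(y)}{\Delta_j}=\min_\lambda\,[F_\lambda(\theta)-\min F_\lambda].$$

The function $\Phi$ is continuous, with $\Phi(\theta_0)=\tau^*$ and $\Phi(\theta_\infty)=0$. Fix a point $\theta$ of the trajectory and a saddle point $(y,\lambda)$ at $\theta$. Then $\Phi(\theta)>0$, $y\in S(\theta)$, and $y$ minimizes $F_\lambda$.

We first bound the decay of $\Phi$. By (4), $q=p_i/\Delta_i$ satisfies $q^\top(\theta-y)\ge\Phi(\theta)=F_\lambda(\theta)-F_\lambda(y)$. The function $F_\lambda-\min F_\lambda$ lies above $\Phi$ and touches it at $\theta$. Along the trajectory, Lemma 8 therefore gives

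$$D_-\Phi\ge-\|\nabla F_\lambda(\theta)\|\ge-(1+k)\,b_i/\Delta_i.$$

Next we bound the margin. Write $\theta-y=rv$ with $r>0$ and $\|v\|=1$. Strong convexity gives $g_j^\top v>0$ and

$$\Phi\Delta_j\le r\,g_j^\top v-\tfrac{\mu_j}2r^2\le\frac{(g_j^\top v)^2}{2\mu_j}.$$

Smoothness gives $\Delta_j\ge l_j(\theta)-\min l_j\ge\|g_j\|^2/(2\kappa\mu_j)$. Hence $\hat g_j^\top v\ge\sqrt\Phi/k$ for all $j$, so $\sigma\ge\sqrt\Phi/k$.

By (5), $\dot R_i\ge\sqrt\Phi\,b_i/(k\Delta_i)$. Consequently

$$R_i+\frac{2}{3k(1+k)}\Phi^{3/2}$$

is nondecreasing along the trajectory. Comparing its initial and limiting values proves the theorem. □

## C Proof of Theorem 2

At a nonstationary $\theta$, the problem $\min\{l_i(y):l_j(y)\le l_j(\theta),\ j\ne i\}$ satisfies Slater's condition. Its solution $y\in S(\theta)$ thus minimizes some $F=\sum_j\nu_jl_j$ with $\nu\ge0$ and $\nu_i=1$. Complementary slackness and weak duality give

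$$M_i(\theta)=l_i(\theta)-l_i(y)=F(\theta)-F(y),\qquad M_i(\theta')\le F(\theta')-F(y)\ \text{ for all }\theta'.\tag{7}$$

The function $M_i$ is continuous. At a nonstationary point, the optimal value is a convex function of the constraint levels and is finite near them. At a stationary point, $M_i$ is zero, and it is nonnegative and upper semicontinuous by compactness.

**Lemma 10.** *For $F$ as in (7), the CN direction satisfies $\nabla F(\theta)^\top u\le n(1+k)\,g_i^\top u$.*

*Proof.* The claim is invariant under rescaling the losses, so assume that every $b_j=1$. Put $P=\nabla F(\theta)=\sum_j\nu_jg_j$. By (4) and (7), Lemma 8 applies with $q=p_i$ and with $q=g_i$. It gives

$$\|P-p_i\|\le k,\qquad\|P\|\le1+k,\qquad\|P-g_i\|\le k\|g_i\|.\tag{8}$$

If $\tilde\sigma\ge1/n$, the middle inequality proves the claim.

Otherwise, (6) forces $n=K-1$, and $\tilde\sigma\ge\max_j\lambda_j$ forces all $K$ weights to be positive. Then $g_j^\top u=\tilde\sigma$ for every $j$, and we must show

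$$\sum_j\nu_j\le(K-1)(1+k).\tag{9}$$

By (3), every $\nu_j\le\|P\|\le1+k$. Since $\nu_i=1$, inequality (9) holds as soon as $\nu_j\le k$ for one $j\ne i$. For $K=2$, we have $\|g_1\|=\|g_2\|$, so the last inequality in (8) gives exactly this.

It remains to treat $K\ge3$ with $\nu_j>k$ for all $j\ne i$. Applying (3) to (2) gives $\alpha_j\le\|p_i\|=1\le k$. Hence

$$P-p_i=\sum_{j\ne i}(\nu_j-\alpha_j)g_j$$

has nonnegative coefficients. By (3) and (8), $\nu_j-\alpha_j\le k$, so $\alpha_j>0$ for all $j\ne i$.

Now (2) gives $g_j\perp p_i$ for all $j\ne i$. Thus $P-p_i\perp p_i$, and $\|P\|\le\sqrt{1+k^2}\le k+\frac12$. Using (3) again and $K\ge3$,

$$\sum_j\nu_j\le1+(K-1)(k+\tfrac12)\le(K-1)(1+k).\qquad\square$$

By (7) and Lemma 10, $D_-M_i\ge-\nabla F^\top u\ge-n(1+k)g_i^\top u$ along the trajectory. So $M_i-n(1+k)l_i$ is nondecreasing. Since $M_i(\theta_\infty)=0$, this is the first assertion of Theorem 2. The inequality $M_i(\theta_0)\ge\tau^*\Delta_i$ gives the first term of (1), and Section B gives the second. □

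## D Proof of Proposition 3

Consider one step $\theta'=\theta-\eta u$, and write $M=M_i(\theta)$ and $M'=M_i(\theta')$. By (6), $g_j^\top u\ge b_j/\bar n$ for every $j$. So $\delta=l_i(\theta)-l_i(\theta')$ satisfies $\delta\ge\eta b_i/(2\bar n)$. Also $M'\le M-\delta$, because $S(\theta')\subseteq S(\theta)$.

**Share per Step.** By continuity, some $\theta''\in[\theta,\theta']\subseteq S(\theta)$ has $M'':=M_i(\theta'')=\max\{M',M/2\}>0$. Take $F$ and $y$ from (7) at $\theta''$, and let $E=F(\theta)-F(\theta'')$. Then (7) and convexity give

$$M-M''\le E\le\eta\|\nabla F(\theta)\|.$$

By (4), $p_i^\top(\theta-y)\ge M''$, so Lemma 8 applies at $\theta$ with $q=(1+E/M'')p_i$. Hence

$$\eta(1+k)b_i\ge\frac{EM''}{M''+E}\ge\frac{(M-M'')M''}{M}\ge\frac{M-M'}4.$$

This gives $\delta\ge(M-M')/(8\bar n(1+k))$.

**Decay.** Let $y$ now attain $M_i(\theta)$, and put $r=\|\theta-y\|$. By (4), $b_j\ge\mu_jr/2$ for all $j$, and $b_i\ge M/r$. The step condition holds for every step of size at most $\min_jg_j^\top u/(\kappa\mu_j)$, so $\eta\ge r/(4\bar n\kappa)$. Thus $\delta\ge M/(8\bar n^2\kappa)$ and $M'\le(1-1/(8\bar n^2\kappa))M$.

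Summing the share bound over the steps completes the proof. □

## E Proofs of Theorems 4 and 7

The trajectory will be a circular arc. Its bending hides the fact that task 1 has much lower curvature than the others, and task 0 stops the run early.

**Construction.** Let $s=\sqrt{120\tau/\kappa}$, so that $ks\le1/170$. Fix $\epsilon\in[170s,1]$ and put $\ell=s/(2k)$. For $0\le t\le\ell$, define

$$\Gamma(t)=\sin t\,e_1+(\cos t-1)e_2,\qquad T=\Gamma',\qquad N=\Gamma+e_2.$$

Then $N'=T$ and $T'=-N$. The start is $\theta_0=0$, and the tasks are $0,1,\dots,r$.

Let $c_1=-1$ and $q_1=0$. For $j\ge2$, let $c_j=\epsilon$, and let $q_j\perp e_1,e_2$ have norm $\sqrt{1-\epsilon^2}$. We prescribe the gradients at $\Gamma(t)$ to be

$$g_0(t)=-(1+\tfrac\kappa4)(\ell-t)T,\qquad g_j(t)=-(s-(1+\epsilon)t)T+c_jN+q_j\quad(j\ge1).\tag{10}$$

For $t<\ell$, all of these have negative $T$-component, so $\Gamma(t)$ is nonstationary. The endpoint is stationary because $g_0(\ell)=0$.

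Put $\gamma_0=1$. For $j\ge1$, put $\gamma_j=1+\epsilon+c_j\in[\epsilon,3]$ and $U_j(\theta)=-g_j(0)^\top\theta$. Define

$$l_0=\tfrac\kappa8(\ell-e_1^\top\theta)_+^2+\tfrac12\|\theta-\ell e_1\|^2+\chi_0,$$

$$l_j=-U_j+\tfrac{\gamma_j}2\|\theta\|^2+\tfrac{\kappa\gamma_j}8(U_j-s^2)_+^2+\chi_j\quad(j\ge1),$$

with corrections $\chi_j$ chosen as follows.

On the arc, $U_j\le s\ell+\ell^2/2\le s^2$, so the third term of $l_j$ vanishes there. Consider the difference between (10) and the uncorrected gradient along the arc. It is zero at $t=0$. For $j\ge1$, its derivative is $(s-(1+\epsilon)t)N$, of norm at most $s$. For $j=0$, its derivative is $-\frac\kappa4\sin t\,e_2+(1+\frac\kappa4)(\ell-t)N$, of norm at most $\kappa\ell=ks/2$.

Lemma 9 therefore supplies $\chi_j$ that realize (10), have $(\gamma_j/10)$-Lipschitz gradients, and satisfy $|\chi_j(\theta)|\le\gamma_j\|\theta\|^2/20$. Each loss is $0.9\gamma_j$-strongly convex. Its smoothness constant is at most $(1.1+\kappa(1+s^2)/4)\gamma_j\le0.9\kappa\gamma_j$, using $\kappa\ge2$. So all losses are $\kappa$-conditioned.

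**Gaps.** For $j\ge1$, we have $l_j(0)=0$ and

$$l_j\ge-U_j+\tfrac{\kappa\gamma_j}8(U_j-s^2)_+^2\ge-s^2-\frac2{\kappa\gamma_j}.$$

Together with smoothness and $\|g_j(0)\|\ge1$, this gives

$$\frac1{2\kappa\gamma_j}\le\Delta_j\le\frac3{\kappa\gamma_j}.$$

Integrating $g_0$ along the arc gives $\Delta_0=(1+\frac\kappa4)\ell^2/2\le s^2/8$.

**A Balanced Model.** Let $z=\frac s{10}e_1+\frac{s^2}{20\epsilon}e_2$, so that $\|z\|^2\le0.0101s^2$. For every $j\ge1$,

$$\gamma_jU_j(z)=(1+2\epsilon)s^2/20,\qquad U_j(z)\ge s^2/20.$$

The second and fourth terms of $l_j(z)$ total at most $0.55\gamma_j\|z\|^2\le0.34U_j(z)$. The third is at most $0.01U_j(z)$. Hence $l_j(z)\le-U_j(z)/2$, and

$$R_j(z)\ge\kappa\gamma_jU_j(z)/6\ge\kappa s^2/120=\tau.$$

For task 0, we have $e_1^\top z=k\ell/5\ge0.28\ell$, so $(\ell-e_1^\top z)_+^2\le0.52\ell^2$. Therefore

$$l_0(0)-l_0(z)\ge0.48\,s^2/32-0.55\|z\|^2\ge0.009s^2.$$

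So $R_0(z)\ge0.07$, and we conclude that $\tau^*\ge\tau$.

**The Outcome.** Task 1 gains at most $s\ell$ along the arc. If a rule returns $u=-T$ on (10), the arc is one of its trajectories, and

$$\tau_\infty\le2\kappa\epsilon s\ell=120\,\epsilon\tau/k.\tag{11}$$

*Proof of Theorem 4.* Take $r=3$, $\epsilon=170s$ and $q_2=-q_3=\sqrt{1-\epsilon^2}\,e_3$. The gradients $g_1,g_2,g_3$ have equal norms. The weights $(\epsilon,\frac12,\frac12)/(1+\epsilon)$ combine their unit vectors into $-\beta T$ for some $\beta\in(0,1)$. All four unit gradients have inner product at least $\beta$ with $-T$. So $-\beta T$ is the minimum-norm point, and the OG rule returns $-T$. Now (11) gives $\tau_\infty\le C\tau^{3/2}/\kappa$. □

*Proof of Theorem 7.* Take $r=\min\{n,\,1+\lfloor1/(170s)\rfloor\}\ge2$ and $\epsilon=1/(r-1)$. Choose the $q_j$ so that the unit vectors $c_jN+q_j$, $1\le j\le r$, form a regular simplex centered at zero. This uses $r\le m$ dimensions and $r+1\le K$ tasks. Fill the remaining slots with copies of task 0.

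Every permutation of $g_1,\dots,g_r$ is realized by an orthogonal map that fixes $T$ and $g_0$. The output of a symmetric rule is fixed by all these maps and lies in the cone of the gradients. It therefore equals $-T$. Since $170s\le\epsilon\le\max\{2/n,340s\}$, the theorem follows from (11). □

## F Proof of Proposition 5

In both parts, $l_j(\theta)=\frac12\|\theta-o_j\|^2$.

**(a)** For $0<s\le\frac12$, take $o_1=e_1$, $o_2=-e_1$, $o_3=(0,s,1/s)$ and $\theta_0=(0,s,0)$. At the point $(0,s/2,s/2)$,

$$R_1=R_2=\frac{s^2}{2(1+s^2)},\qquad R_3=s^2(1-s^2/2).$$

Also $(R_1+R_2)/2\le s^2$ everywhere. Thus $0.4s^2\le\tau^*\le s^2$.

By reflection symmetry, there is a trajectory in the plane $e_1^\top\theta=0$, and there $u$ is a nonnegative combination of $\theta$ and $\theta-o_3$. The trajectory thus stays in $\operatorname{conv}\{\theta_0,0,o_3\}$. This triangle lies in the ball $\{\theta:\theta^\top(\theta-o_3)\le0\}$.

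If task 3 had weight zero, then $u$ would point along $\theta$, giving $\hat g_3^\top u\le0$ and contradicting (5). So $\hat g_3^\top u=\sigma\le\hat g_1^\top u$. The distance to $o_3$ therefore falls by no more than the distance to $o_1$, which falls by at most $\sqrt{1+s^2}-1\le s^2/2$. Hence $\tau_\infty\le s^3\le4(\tau^*)^{3/2}$.

**(b)** Take $o_1=\dots=o_{K-1}=e_1$, $o_K=e_2$ and $\theta_0=0$, so that $\tau^*=1/2$. Let $c=\hat g_1^\top\hat g_K$. By strict convexity, the first $K-1$ tasks receive equal weights. Minimizing over their total weight $\lambda$ gives

$$2\lambda-1=\frac{\rho(K-2)}{2(1-c)(K-1)+\rho K}\ge\delta:=\frac{\rho(K-2)}{4(K-1)+\rho K}>0.$$

For $d=\lambda\hat g_1+(1-\lambda)\hat g_K$, we get $1\ge\|d\|\ge\hat g_1^\top d\ge\delta$. So $\|\theta-e_1\|$ decreases from $1$ at rate at least $\delta$. The trajectory therefore ends in finite time on the stationary segment $[e_1,e_2]$.

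Its distance $\zeta$ to the line through this segment obeys

$$\dot\zeta=-\frac{\zeta}{\|d\|}\left(\frac\lambda{\|\theta-e_1\|}+\frac{1-\lambda}{\|\theta-e_2\|}\right).$$

Since $\|\theta-e_2\|\ge\sqrt2-1$, the distance $\zeta$ can vanish in finite time only if $\theta\to e_1$. Finally, $R_K(e_1)=-1$. □

## G Proof of Theorem 6

Here $n$ nearly linear tasks share a common gain. One of them has a far larger gap than the others, and the rule cannot tell which.

**Construction.** By padding, assume $m=n$, with tasks $0,1,\dots,n$. Write $\theta=(x,y)\in\mathbb R\times\mathbb R^{n-1}$ and start at $\theta_0=0$. Fix $\omega\in(0,\frac12]$. Let $h_1,\dots,h_n$ form a regular simplex in $\mathbb R^{n-1}$ with center zero and inradius $1/\omega$. For $n=1$, the $y$-block is absent. The vectors $a_j=(1,h_j)$ form a basis, and

$$\frac1n\sum_ja_j^\top\theta=x,\qquad\min_ja_j^\top\theta\le x-\|y\|/\omega.\tag{12}$$

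Choose $J\in\{1,\dots,n\}$ and $\epsilon\in(0,\frac14]$. Put $\epsilon_J=\epsilon^2$, and $\epsilon_j=\epsilon$ for $j\ne J$. Define

$$\phi(x)=\tfrac{k^2}2(1-x)_+^2+\tfrac12(x-1)_+^2,\qquad l_0=\phi(x)+\tfrac12\|y\|^2,\qquad l_j=-a_j^\top\theta+\tfrac{\epsilon_j}2\|\theta\|^2.$$

Then $\Delta_j=\|a_j\|^2/(2\epsilon_j)$ for $j\ge1$.

**A Balanced Model.** Fix $\delta\in(0,1)$ and let $X=(1-\delta)(1+k)$, so that $\phi(X)<\phi(0)$. Choose $z$ with first coordinate $X$, with every $a_j^\top z>0$, and with $a_J^\top z\ge(1-\delta)nX$. By (12), its $y$-block has norm at most $\omega X$. Hence $l_0(0)-l_0(z)\ge\frac12(\phi(0)-\phi(X))$ for small $\omega$.

As $\epsilon\to0$, the rate $R_0(z)$ stays bounded away from zero, $R_J(z)$ has order $\epsilon^2$, and the other rates have order $\epsilon$. Therefore, for every $J$,

$$\liminf_{\epsilon\to0}\tau^*\Delta_J\ge(1-\delta)^2n(1+k).\tag{13}$$

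**Part (a).** Run the construction with some $k'\in[1,k)$ in place of $k$. For $0\le x<1$ and $\|\theta\|\le2$, apply the rule to the tuple

$$\big(\phi'(x)e_1,\ \nabla l_1(\theta),\dots,\nabla l_n(\theta)\big),\tag{14}$$

and let $v=(v_x,v_y)=-u$. All entries of (14) have negative first coordinate, so the tuple is nonstationary and $v_x>0$.

The non-conflicting property gives $a_j^\top v\ge-2\epsilon$. By (12), $\|v_y\|\le\omega(v_x+2\epsilon)$. Since $\|v\|=1$, it follows that $v_x\ge\frac12$ and $\|v_y\|\le2\omega v_x$. By Peano's theorem, the equation $Y'=v_y/v_x$, evaluated at $(x,Y(x))$ with $Y(0)=0$, has a $2\omega$-Lipschitz solution on $[0,1)$. It extends continuously to $x=1$.

At $\epsilon=0$, the tuple (14) depends on neither $y$ nor $J$. By continuity of the rule and dominated convergence, $Y(1)$ tends to a limit $\bar y$ that does not depend on $J$. Choose $J$ with $h_J^\top\bar y\le0$.

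Apply Lemma 9 to $\Gamma(x)=(x,Y(x))$ and $e(x)=(0,-Y(x))$, and replace $l_0$ by $l_0+\chi$. The gradient of $\chi$ is $34\omega$-Lipschitz and vanishes at $0$. For small $\omega$, uniformly in $\epsilon$, the new loss is therefore $\kappa$-conditioned and $R_0(z)$ stays bounded away from zero. So (13) still holds, with $k'$.

The true gradients along $\Gamma$ now equal (14). Thus $\Gamma$, parametrized by arc length, is a trajectory ending at the stationary point $\Gamma(1)$. It satisfies

$$\tau_\infty\Delta_J\le a_J^\top\Gamma(1)\longrightarrow1+h_J^\top\bar y\le1.$$

The ratio is thus at least $(1-\delta)^2n(1+k')$. Let $\delta\to0$ and $k'\to k$.

**Part (b).** Assume that the ratio is finite. Trajectories are now unique.

*Step 1: passing to the limit losses.* Apply the finite ratio with an arbitrary point $\theta(t)$ of a trajectory as the start. This shows that $\limsup_{t'\to t_*}l_i(\theta(t'))\le l_i(\theta(t))$ for all $i$. So the trajectory for $(J,\epsilon)$ has an accumulation point $z^{J,\epsilon}$, as $t'\to t_*$, that lies in every $S(\theta(t))$. Moreover,

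$$\tau_\infty\Delta_J\le a_J^\top z^{J,\epsilon}.\tag{15}$$

These points lie in a fixed sublevel set of $l_0$. Along a sequence $\epsilon\to0$, they therefore converge to points $z^J$.

From now on, $S$ and stationarity refer to the losses with $\epsilon=0$, which do not depend on $J$. Let $\bar\theta(t)$ be their trajectory. Continuous dependence on parameters gives $z^J\in S(\bar\theta(t))$ for all $J$ and $t$.

*Step 2: the closure of $\bar\theta$ contains a stationary point.* Let $w$ minimize $l_0$ on the compact set $S(z^1)$. Then $w$ is stationary and lies in every $S(\bar\theta(t))$. By convexity,

$$g_j^\top(\bar\theta-w)\ge0\quad(j\ge1),\qquad g_0^\top(\bar\theta-w)\ge\tfrac12\|\bar\theta-w\|^2.$$

Since $u$ is a nonnegative combination of the gradients, $\|\bar\theta-w\|$ is nonincreasing. So $\bar\theta$ is bounded.

Suppose its closure has no stationary point. Then it runs forever and stays away from $w$. For small $\eta>0$, the point $w'=w+\eta e_1$ satisfies $g_j^\top(\bar\theta-w')\ge\eta$ for all $j\ge0$ and all $t$. The gradients are bounded and $\|u\|=1$, so the total weight in $u$ is bounded away from zero. Thus $\|\bar\theta-w'\|^2$ decreases at a uniform rate forever, a contradiction.

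*Step 3: locating that point.* Let $\bar z=(x,y)$ be a stationary point in the closure. Every $a_j$ has first coordinate 1, so a vanishing convex combination of the gradients puts positive weight on $l_0$. That combination of losses is strongly convex, so $S(\bar z)=\{\bar z\}$. Hence $z^J=\bar z$ for every $J$. In particular $\bar z\in S(0)$, and (12) gives $\|y\|\le\omega x$.

Every point of the open set $\{x-1>\omega\|y\|\}$ is stationary. Indeed, a direction $v$ that strictly decreases $l_1,\dots,l_n$ has $v_x>0$ and $\|v_y\|\le\omega v_x$, and so increases $l_0$ there. Since $\bar z$ is a limit of nonstationary points, it satisfies $x-1\le\omega\|y\|\le\omega^2x$.

By (12), some $J$ has $a_J^\top\bar z\le x\le1/(1-\omega^2)$. With (13) and (15), the ratio is at least $(1-\omega^2)(1-\delta)^2n(1+k)$. Letting $\omega\to0$ and then $\delta\to0$ completes the proof. □
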